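# Dimension Lower Bounds for Convex Quantum Learning Tasks Without the IID Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Fawzi, Kueng, Markham and Oufkir showed how to run learning algorithms for i.i.d. quantum states on arbitrary sources. Their overhead is polynomial in the dimension $d$ in general, and logarithmic for non-adaptive single-copy measurements. We prove that both kinds of overhead are necessary even for one-bit tasks in which each prediction asserts a convex property. For such tasks, fully separable sources cause no dependence on $d$, so the cost comes from entanglement between the copies.

We give two tasks, each at a small constant precision. The first needs $O(1)$ i.i.d. copies, using swap tests, but $\Theta(d^{1/3})$ systems from an arbitrary source. The second needs $O(1)$ i.i.d. copies, measured in the computational basis, but $\Theta(\log d)$ systems from an arbitrary source. The lower bounds hold for all learners, with or without calibration data.

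The second construction also shows that quantum de Finetti theorems under local measurements need $\Theta(k^2\log d)$ systems to approximate $k$ of them within a small constant error, for large $d$ and $2\le k\le d^{1/5}$.

## 1 Introduction

A learner that distrusts its source cannot assume that it receives independent and identically distributed (i.i.d.) copies. Fawzi, Kueng, Markham and Oufkir [1] proposed a model for this situation. The $N$ systems are shuffled and all but one are measured. The prediction is then compared with the state of the last system, conditioned on the learner's output.

For tasks that are robust in trace distance, they converted any $k$-copy i.i.d. algorithm into one using $O(k^3d^2\log d)$ systems at constant accuracy. For non-adaptive single-copy algorithms, $k^2\log d$ systems suffice, up to logarithmic factors in $k$. They asked whether general algorithms admit a similarly efficient conversion.

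A lower bound in this model may reflect only how predictions are scored. For example, let the source emit $\psi^{\otimes N}$ for a Haar-random pure state $\psi$. The answer "pure" is correct for every $\psi$. For the mixture it is scored as wrong when $N\ll d$, because the learner cannot determine $\psi$. The choice of scoring rule, including calibration data and the secrecy of the shuffle, was debated in the published reviews of [1].

We therefore study tasks in which every prediction asserts a *convex* property. An i.i.d. algorithm for such a task also works on mixtures of i.i.d. states, and on all fully separable sources, with no dependence on $d$. One might expect the same for arbitrary sources.

We show that this is false (Theorems 2.2 and 2.3). In both examples, a single state has two decompositions into sources, and the two decompositions force opposite answers. The arguments apply to a wide class of scoring rules, so changing the rule within that class cannot remove the dimension. The second example also determines, up to a constant factor, how many systems the local de Finetti theorems of [1, 2] require (Theorem 2.4).

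## 2 Results

We first define convex tasks and collect upper bounds for them. We then treat general algorithms and single-copy algorithms, and finish with an application to de Finetti theorems.

### 2.1 Convex learning tasks

Let $A$ have dimension $d$, and write $D(\sigma,\xi)=\frac12\|\sigma-\xi\|_1$. A *source* is a permutation-invariant state $\rho^{A_1\cdots A_N}$. A learner measures $A_1\cdots A_{N-1}$ and outputs a prediction $p$, possibly with calibration data $c$. The conditional state of the test system is $\rho^{A_N}_{c,p}$.

A *convex task* is a finite family of nonempty compact convex sets of states $K_p$. Prediction $p$ is correct for $\sigma$ at precision $\varepsilon$ if $D(\sigma,K_p)\le\varepsilon$. Such tasks satisfy the robustness assumption of [1]. As there, the error probability is

$$
\mathbb P\big[D(\rho^{A_N}_{c,p},K_p)>\varepsilon\big].
$$

We write $N^\star$ for the least $N$ at which some learner has error at most $1/3$ on every source.

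**Proposition 2.1 (Convexity and calibration).**

(a) Suppose a $k$-copy algorithm solves a convex task on all i.i.d. inputs, with precision $\varepsilon$ and error $\delta$. Run it on $k$ of $N>k+1$ systems, with no calibration data. For every $\varepsilon'>0$, its error at precision $\varepsilon+\varepsilon'$ is at most $(\delta+\eta)/\varepsilon'$, where

- $\eta=k(k+1)/N$ if the source is fully separable;
- $\eta=\sqrt{2(k+1)^2\log_2 d/(N-k-1)}$ for any source, if the algorithm uses fixed single-copy measurements;
- $\eta=8(k+1)d/N$ for any source and any algorithm.

(b) Suppose an arbitrary task with two predictions is solved without calibration data, with error below $1/2$ on all mixtures of i.i.d. states. Then two convex sets $K_0,K_1$, one possibly empty, cover the state space, and $p$ is correct throughout $K_p$.

Part (a) combines a duality argument with known de Finetti theorems. Part (b) shows that convexity is unavoidable for one-bit learning without calibration.

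### 2.2 General algorithms: a polynomial overhead is necessary

Let $A=L\otimes R$, with $\dim L=a$ and $\dim R=b$. Let $\mathrm{SEP}$ be the set of states separable across $L:R$. A nearly pure subsystem is nearly unentangled, so every state lies in at least one of

$$
K_{\rm mix}=\{\sigma:\|\sigma^L\|_\infty\le1-\theta\},\qquad
K_{\rm sep}=\{\sigma:D(\sigma,\mathrm{SEP})\le1/4\},
$$

where $\theta=10^{-3}$. The learner must name one that applies.

**Theorem 2.2 (Mixed or nearly separable).** Let $n=\min\{\lfloor\sqrt a\rfloor,b\}\ge2$ and $0<\varepsilon<\theta$.

1. On i.i.d. inputs, $O(\log(1/\delta))$ swap tests solve the task with error $\delta$.
2. If $N\le n/2$, every learner has worst-case error at least $1/2$.
3. On arbitrary sources, $N=O(n+1/\delta)$ systems suffice for error $\delta$, without calibration data.

Hence $N^\star=\Theta(\min\{\sqrt a,b\})$. For $a=b^2$, this is $\Theta(d^{1/3})$.

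At fixed $\varepsilon$, Proposition 2.1 solves the same task with $O(1)$ systems from any fully separable source. Thus general algorithms admit no conversion with overhead polylogarithmic in $d$, even for convex tasks.

### 2.3 Single-copy algorithms: the logarithm is necessary

Let $A$ consist of an even number $m$ of qubits. Index the computational basis by $x\in\{\pm1\}^m$, and define

$$
[x,y]=\sum_{s=1}^m(-1)^sx_sy_s .
$$

Call $x,y$ *compatible* if $|[x,y]|<\sqrt m/10$. Every string is compatible with itself, since $[x,x]=0$. A *clique* is a set of pairwise compatible strings. For any set $S$ of strings, $P_S$ projects onto their span.

Let $\Pi$ project onto the span of the Hadamard basis vectors with at most $\beta m$ factors $|-\rangle$, where $\beta=10^{-4}$. With $\vartheta=10^{-7}$, define

$$
\begin{aligned}
K_{\rm spr}&=\{\sigma:\operatorname{Tr}[P_S\sigma]\le1-\vartheta\text{ for every clique }S\},\\
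K_{\rm inc}&=\{\sigma:\operatorname{Tr}[U\Pi U^\dagger\sigma]\le1/2\text{ for every diagonal unitary }U\}.
\end{aligned}
$$

The first prediction says that the state is spread beyond every clique. The second bounds its coherence in the computational basis.

**Theorem 2.3 (Spread or incoherent).** There is an absolute constant $C$ such that the following hold for even $m\ge750$, $d=2^m$ and $0<\varepsilon<\vartheta$.

1. On i.i.d. inputs, $O(\log(1/\delta))$ computational basis measurements solve the task with error $\delta$.
2. Every learner on $N$ systems has worst-case error at least $1/2-CN/m$.
3. On arbitrary sources, $O_{\varepsilon,\delta}(\log d)$ systems suffice for error $\delta$, without calibration data.

Hence $N^\star=\Theta(\log d)$ at fixed $\varepsilon$.

The lower bound allows arbitrary collective measurements. It shows that the factor $\log d$ in [1, Theorem 2.3] cannot be improved by any other conversion.

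**Remark (Other scoring rules).** The two lower bounds use only one fact about scoring: the prediction is evaluated on a possibly random state whose mean is $\rho^{A_N}$. They therefore also hold for the unconditioned marginal, and for states conditioned on additional classical information. The hard sources are already permutation invariant, so revealing the shuffle changes nothing.

### 2.4 Application: optimality of local de Finetti theorems

Brandão and Harrow [2] proved that, for every source and all measurement channels $\Lambda_2,\dots,\Lambda_k$, some probability measure $\nu$ satisfies

$$
\Big\|(\mathrm{id}\otimes\Lambda_2\otimes\cdots\otimes\Lambda_k)\Big(\rho^{A_1\cdots A_k}-\int\sigma^{\otimes k}d\nu\Big)\Big\|_1
\le\sqrt{\frac{2k^2\log_2d}{N-k}}. \tag{1}
$$

**Theorem 2.4 (Local de Finetti lower bound).** There are absolute constants $c,d_0>0$ with the following property. For $d\ge d_0$ and $2\le k\le N\le\sqrt d$, there are a state $\rho$ on $\mathrm{Sym}^N(\mathbb C^d)$ and a measurement channel $\Lambda$ such that

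$$
\big\|\Lambda^{\otimes k}(\rho^{A_1\cdots A_k}-\xi)\big\|_1\ge c\min\Big\{1,\frac{k^2\log d}{N}\Big\}
$$

for every fully separable state $\xi$ on $k$ systems.

For large $d$ and $2\le k\le d^{1/5}$, a sufficiently small constant error in (1) therefore requires $N=\Theta(k^2\log d)$. By convexity of the norm, the same holds for the randomized de Finetti theorem [1, Theorem 2.2]. It also holds for the extensions of (1) to adaptive local measurements [4, 5], since these include product measurements.

## 3 Discussion

### 3.1 Related work

**Non-i.i.d. learning.** Efficient protocols are known for verifying a fixed pure state against an adversary [6], and for learning the time-averaged state of a sequentially prepared source [7]. In [1], calibration is removed for a restricted class of tasks. We are not aware of an earlier dimension-dependent separation between separable and entangled sources for a convex task.

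**Trace-norm de Finetti theorems.** Christandl, König, Mitchison and Renner [8] used antisymmetric states, and their symmetric purifications, to show that these theorems must depend on the dimension. Our first source builds on those examples. A failed de Finetti approximation rules out one way of analysing a learner. To rule out every learner, we place two antisymmetrized particles in each system and hide their relation by a random unitary. The matching upper bound uses the two-sided theorem of Jeronimo, Wu and Xu [3].

**Local de Finetti theorems.** Logarithmic upper bounds originate with Brandão, Christandl and Yard [9]. Brandão and Harrow [2] showed that the exponent of $k$ is optimal under the exponential time hypothesis; see also [5].

Harrow, Natarajan and Wu [10] proved unconditional gaps for the stronger hierarchy that also imposes positivity of partial transposes. Their gaps reach level $\log d/\operatorname{poly}\log\log d$ for two parties. For about $\sqrt d$ parties, they reach a level nearly quadratic in the number of parties. Theorem 2.4 gives the full product $k^2\log d$ with only a constant loss, but makes no claim about partial transposes.

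**Techniques.** Combining a Fourier-basis test with a consistency test, and using birthday collisions, are ideas from the study of unentangled proofs [11, 12]. Lemma 4.4 is a form of the anticoncentration bound behind the gap Hamming problem, due to Chakrabarti and Regev [13] and, in the orthogonality form, Sherstov [14]. We include a proof. The main new ingredient is the state in Lemma 4.6. It has the pair-product form of Jastrow [15], and its analysis uses Wiener's classical device of translating a positive-definite function.

### 3.2 Future directions

Consider one-bit convex tasks with constant i.i.d. complexity, allowing a fixed loss of precision. Our results put their worst-case cost between order $d^{1/3}$ and order $d$. We do not determine the exponent for the whole class.

Theorem 2.4 is tight at constant error, but leaves a quadratic gap as the error tends to zero. It is also open whether convex tasks at constant precision can require the full factor $k^2\log d$. We have not optimized any constants.

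## 4 Methods

Section 4.1 gives the tools and Section 4.2 proves Proposition 2.1. Sections 4.3–4.5 prove the three theorems in order.

### 4.1 Notation and preliminaries

For a nonempty compact convex set of states $K$, the minimax theorem gives

$$
D(\sigma,K)=\max_{0\le O\le I}\Big(\operatorname{Tr}[O\sigma]-\max_{\xi\in K}\operatorname{Tr}[O\xi]\Big). \tag{2}
$$

Besides (1), we use the following result.

**Theorem 4.1 ([3, Theorems 1.3 and 1.4]).**

(a) The $t$-system marginal of a source is within trace distance $4td/N$ of a mixture of i.i.d. states.

(b) For any state on $\mathrm{Sym}^s(E)\otimes\mathrm{Sym}^h(G)$, the marginal on $E_1G_1$ is within trace distance $\frac12\sqrt{\min\{\dim E,\dim G\}/(sh)}$ of a separable state.

Both learning lower bounds rest on the next observation.

**Lemma 4.2 (Two decompositions).** Consider a task with predictions $0,1$, and two ensembles of sources with $\mathbb E_j\rho_j=\mathbb E_l\rho'_l$. Fix a learner. Suppose that the probability of outputting $0$ and being correct is at most $\eta$ on every $\rho_j$. Suppose also that output $1$ is almost surely incorrect on every $\rho'_l$. Then the worst-case error is at least $(1-\eta)/2$.

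*Proof.* The average probability $q$ of output $1$ is the same for both ensembles. The average errors are at least $1-q-\eta$ and $q$, respectively. ∎

### 4.2 Convexity and calibration

*Proof of Proposition 2.1.* (a) Let $\{M_p\}$ be the algorithm's POVM and $\mathcal M$ its measurement channel. In each case there is a probability measure $\nu$ with

$$
\Big\|(\mathcal M\otimes\mathrm{id})\Big(\rho^{A_1\cdots A_kA_N}-\int\sigma^{\otimes(k+1)}d\nu\Big)\Big\|_1\le\eta. \tag{3}
$$

The second case follows from (1), and the third from Theorem 4.1(a).

For the first case, a fully separable source is a mixture of randomly permuted product states. Its marginal draws $k+1$ factors without replacement. Drawing with replacement gives an i.i.d. state, and changes the marginal by at most $2\binom{k+1}2/N$ in trace norm. This is the argument of Diaconis and Freedman [16].

If $D(\rho_p^{A_N},K_p)>\varepsilon$, let $O_p$ attain the maximum in (2) and set

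$$
G_p=O_p-\Big(\varepsilon+\max_{\xi\in K_p}\operatorname{Tr}[O_p\xi]\Big)I.
$$

Otherwise set $G_p=0$. The scalar in parentheses lies in $[0,1]$, so $\|G_p\|_\infty\le1$. Moreover, $\operatorname{Tr}[G_p\sigma]\le0$ whenever $D(\sigma,K_p)\le\varepsilon$.

Thus $\sum_pM_p\otimes G_p$ has expectation at most $\delta$ in every i.i.d. state. By (3),

$$
\mathbb E_p\big(D(\rho^{A_N}_p,K_p)-\varepsilon\big)_+
=\sum_p\operatorname{Tr}\big[(M_p\otimes G_p)\rho^{A_1\cdots A_kA_N}\big]\le\delta+\eta.
$$

Markov's inequality proves (a).

(b) Let $q_p(\sigma)$ be the probability of output $p$ on $\sigma^{\otimes N}$. Let $K_p$ be the convex hull of $\{\sigma:q_p(\sigma)\ge1/2\}$. These two sets cover the state space.

Write $\sigma\in K_p$ as a convex combination $\sum_it_i\sigma_i$ with $q_p(\sigma_i)\ge1/2$. Mix the sources $\sigma_i^{\otimes N}$ with weights proportional to $t_i/q_p(\sigma_i)$. Output $p$ has probability at least $1/2$ and leaves the test system in state $\sigma$. Since the error is below $1/2$, prediction $p$ is correct for $\sigma$. ∎

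### 4.3 The polynomial separation

*Proof of Theorem 2.2(1).* A swap test on two copies of $L$ rejects with probability $r=(1-\operatorname{Tr}[(\sigma^L)^2])/2$. Put $\mu=\|\sigma^L\|_\infty$. Then

$$
(1-\mu)/2\le r\le1-\mu.
$$

Project a purification of $\sigma$ onto a top eigenvector of $\sigma^L$ and normalize. The result has squared overlap $\mu$ with the purification, and its $LR$ marginal is a product state. Hence $D(\sigma,\mathrm{SEP})\le\sqrt{1-\mu}$.

It follows that $\sigma\notin K_{\rm sep}$ implies $r>1/32$, whereas $\sigma\notin K_{\rm mix}$ implies $r<\theta$. Output "mix" if more than a fraction $1/64$ of the tests reject, and "sep" otherwise. Hoeffding's inequality gives the claim. ∎

*Proof of Theorem 2.2(2).* Choose subspaces $L'\otimes L''\subseteq L$ and $R'\subseteq R$, where $L',L'',R'$ are copies of $\mathbb C^n$. For $t\le n$, let $\alpha_t$ be a totally antisymmetric unit vector in $(\mathbb C^n)^{\otimes t}$. Since $2N\le n$, we may define

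$$
|\Omega\rangle=|\alpha_{2N}\rangle^{L'_1\cdots L'_NR'_1\cdots R'_N}\otimes|\alpha_N\rangle^{L''_1\cdots L''_N}.
$$

Exchanging $L_i$ with $L_j$ produces two minus signs, so $\Omega\in\mathrm{Sym}^N(L)\otimes R^{\otimes N}$. Exchanging $R_i$ with $R_j$ produces one minus sign. Thus $|\Omega\rangle\langle\Omega|$ is a source. For a unitary $U$ on $L$, let $\rho_U$ be this source with $U$ applied to every $L_i$.

Each system of $\Omega$ is supported on the range of the projector

$$
Q=I^{L''}\otimes\tfrac12(I-F^{L'R'}),
$$

where $F$ denotes the swap. Compressing a product state to $L'L''\otimes R'$ gives a subnormalized product state, on which $F^{L'R'}$ has nonnegative expectation. Hence $\operatorname{Tr}[Q\xi]\le1/2$ for all $\xi\in\mathrm{SEP}$. The same holds for $UQU^\dagger$.

Every conditional test state of $\rho_U$ is supported on the range of $UQU^\dagger$. It therefore has distance at least $1/2$ from $\mathrm{SEP}$, and at least $1/4$ from $K_{\rm sep}$. So "sep" is never correct on $\rho_U$.

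Now take $U$ Haar random, and let $\tau$ be the marginal of $\Omega$ on $R_1\cdots R_N$. The representation $\mathrm{Sym}^N(L)$ is irreducible, so Schur's lemma gives

$$
\mathbb E_U\rho_U=\frac{P_{\rm sym}}{\operatorname{Tr}P_{\rm sym}}\otimes\tau
=\mathbb E_\psi\big[|\psi\rangle\langle\psi|^{\otimes N}\otimes\tau\big],
$$

where $\psi\in L$ is Haar random. Each state in the last average is a source. Its conditional test states have a pure $L$ marginal, and so have distance at least $\theta$ from $K_{\rm mix}$. Thus "mix" is never correct on it. Apply Lemma 4.2 with $\eta=0$. ∎

The upper bound follows from a version of Theorem 4.1(b) that tolerates rejected swap tests.

**Lemma 4.3.** Let $\rho$ be a source on $2h\ge4$ copies of $LR$. If a swap test on $L_1L_2$ rejects with probability $r$, then

$$
D(\rho^{L_1R_1},\mathrm{SEP})\le2\sqrt r+2r+\frac{\min\{\sqrt a,b\}}{2h}.
$$

*Proof.* A purification of $\rho$ has overlap $1-2r$ with its image under $F^{L_1L_2}$. Their trace distance is therefore at most $2\sqrt r$. Taking marginals, $\rho^{L_1R_1}$ is within $2\sqrt r$ of $\omega=\rho^{L_2R_1}$. It remains to bound $D(\omega,\mathrm{SEP})$.

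Let $\xi$ be the marginal on $L_1\cdots L_hR_{h+1}\cdots R_{2h}$. It is invariant under separate permutations of the two lists, and all its $L_iR_j$ marginals equal $\omega$. Its canonical purification $(\sqrt\xi\otimes I)\sum_z|z\rangle|z\rangle$ lies in $\mathrm{Sym}^h(L\bar L)\otimes\mathrm{Sym}^h(R\bar R)$. Theorem 4.1(b), followed by local partial traces, gives

$$
D(\omega,\mathrm{SEP})\le b/(2h).
$$

For the bound involving $a$, use the Schur–Weyl decomposition $L^{\otimes h}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$. By Young's rule, $V_\lambda$ occurs in $\bigotimes_i\mathrm{Sym}^{\lambda_i}(L)$. There is thus a $U(L)$-equivariant isometry

$$
J_\lambda:V_\lambda\longrightarrow\mathrm{Sym}^{\lambda_1}(L)\otimes L^{\otimes(h-\lambda_1)}.
$$

On $\xi$, measure $\lambda$, discard $S_\lambda$ and apply $J_\lambda$. Call the resulting state $\zeta_\lambda$.

For any operator $O$ on $L$, the sum $\sum_iO^{L_i}$ acts through the Lie algebra representation on each $V_\lambda$. The procedure therefore preserves the average expectation of $(\sum_iO^{L_i})\otimes O'$, for every $O'$ on $R_{2h}$. Consequently,

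$$
\omega=\mathbb E_\lambda\frac1h\sum_{i=1}^h\zeta_\lambda^{L_iR_{2h}}. \tag{4}
$$

The state $\zeta_\lambda$ is invariant under permutations of the $R$ systems. Purify it canonically, and keep only the first $\lambda_1$ copies of $L$ and the $h$ copies of $R\bar R$. This gives a state on $\mathrm{Sym}^{\lambda_1}(L)\otimes\mathrm{Sym}^h(R\bar R)$.

By Theorem 4.1(b), each marginal in (4) with $i\le\lambda_1$ is within $\frac12\sqrt{a/(\lambda_1h)}$ of $\mathrm{SEP}$. Bounding the other distances by $1$ gives

$$
D(\omega,\mathrm{SEP})\le\frac{\sqrt a}{2h}+\mathbb E\Big[1-\frac{\lambda_1}h\Big].
$$

Finally, $\sum_{i<j}F^{L_iL_j}$ acts on the $\lambda$ component as the content sum

$$
\sum_{(i,j)\in\lambda}(j-i)\le\sum_i\binom{\lambda_i}2\le\frac{h(\lambda_1-1)}2.
$$

Taking expectations, $1-2r\le\mathbb E[(\lambda_1-1)/(h-1)]\le\mathbb E[\lambda_1/h]$. This proves the lemma. ∎

*Proof of Theorem 2.2(3).* Set $t=\lceil1/(4\theta^2\delta)\rceil$, $h=\max\{t,14n\}$ and $N=2t+2h$. Perform $t$ swap tests on disjoint pairs among $L_1,\dots,L_{2t}$. Let $\hat r$ be the fraction that reject. Output "mix" if $\hat r>4\theta$, and "sep" otherwise.

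Conditioned on the output $p$, the remaining $2h$ systems form a source. Let $r_p$ be its swap-test rejection probability. For the analysis, imagine $t$ further disjoint tests on these systems, with rejection fraction $\hat r'$. Then $r_p=\mathbb E[\hat r'\mid p]$.

The outcomes $Y_1,\dots,Y_t,Y'_1,\dots,Y'_t$ are exchangeable bits. The differences $Y_i-Y'_i$ therefore have mean zero and are uncorrelated, so $\mathbb E(\hat r-\hat r')^2\le1/t$. By Jensen's and Markov's inequalities, with probability at least $1-\delta$ over $p$,

$$
\big|r_p-\mathbb E[\hat r\mid p]\big|\le2\theta.
$$

Assume this inequality holds.

If $p$ is "sep", then $r_p\le6\theta$. Lemma 4.3 bounds the distance to $\mathrm{SEP}$ by $2\sqrt{6\theta}+12\theta+1/14<1/4$.

If $p$ is "mix", then $r_p\ge2\theta$. For every rank-one projector $\psi$ on $L$,

$$
\tfrac12(I-F)\le I-\psi\otimes\psi\le(I-\psi)\otimes I+I\otimes(I-\psi).
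$$

Hence $r_p\le2(1-\|\rho_p^{L_N}\|_\infty)$, and the test state lies in $K_{\rm mix}$. ∎

### 4.4 The logarithmic separation

We first show that two independent, highly coherent systems often produce incompatible strings. We then construct $\Omega(m)$ entangled systems that are each highly coherent but always produce compatible strings.

**Lemma 4.4 (Anticoncentration; cf. [13, 14]).** Let $x,y\in\{\pm1\}^m$ be independent, each with point probabilities at most $2^{-0.99m}$. Then they are incompatible with probability at least $2\cdot10^{-5}$.

*Proof.* Negating the odd coordinates of $y$ turns $[x,y]$ into the usual inner product. Let $q=\mathbb P[|\langle x,y\rangle|<\sqrt m/10]$ and $t=400m$. Draw independent copies $x_1,\dots,x_t$ of $x$ and $y_1,\dots,y_t$ of $y$. Let $\mathcal E$ be the event that all $t^2$ pairs satisfy this inequality. Two applications of Jensen's inequality give $\mathbb P[\mathcal E]\ge q^{t^2}$.

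Put $\Sigma=\frac1t\sum_ix_ix_i^{\mathsf T}$. Let $Q$ project onto its eigenspaces with eigenvalue at least $1/10$. On $\mathcal E$,

$$
\sum_i\|(I-Q)x_i\|^2\le\frac{mt}{10},\qquad
\sum_j\|Qy_j\|^2\le10\sum_jy_j^{\mathsf T}\Sigma y_j\le\frac{mt}{10}.
$$

One of $Q$ and $I-Q$ has rank at most $m/2$. So one of the two lists, call it $z_1,\dots,z_t$, satisfies $\sum_iz_i^{\mathsf T}Pz_i\ge0.9mt$ for some real projector $P$ of rank at most $m/2$.

By the volume bound, these projectors contain a $1/10$-net in operator norm of size at most $21^{m^2}$. Some $P$ in the net then satisfies $\sum_i\|Pz_i\|^2\ge0.8mt$.

Fix $P$ in the net. For a uniform string $z$ and a standard Gaussian vector $\gamma$, the bound $\cosh v\le e^{v^2/2}$ gives

$$
\mathbb E e^{\|Pz\|^2/4}=\mathbb E e^{\langle P\gamma,z\rangle/\sqrt2}
\le\mathbb E e^{\|P\gamma\|^2/4}\le2^{m/4}.
$$

Each list has density at most $2^{0.01mt}$ with respect to the uniform distribution. Markov's inequality and a union bound yield

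$$
q^{t^2}\le2\cdot21^{m^2}\,2^{0.26mt}e^{-0.2mt}\le e^{-mt/100}.
$$

Thus $q\le e^{-1/40000}\le1-2\cdot10^{-5}$. ∎

**Lemma 4.5.** Let $m\ge750$ and $\sigma,\sigma'\notin K_{\rm inc}$. Measuring $\sigma\otimes\sigma'$ in the computational basis gives incompatible strings with probability at least $\kappa:=10^{-6}$.

*Proof.* Choose a diagonal unitary $U$ such that $\Pi'=U\Pi U^\dagger$ satisfies $\operatorname{Tr}[\Pi'\sigma]>1/2$. The binary entropy of $\beta$ is below $0.002$, so $\operatorname{Tr}\Pi\le2^{0.002m}$. Every diagonal entry of $\Pi'$ equals $2^{-m}\operatorname{Tr}\Pi$.

Let $H=\{x:\langle x|\sigma|x\rangle>2^{-0.99m}/4\}$. Then $|H|\le4\cdot2^{0.99m}$, and

$$
\|P_H\Pi'\|_\infty^2\le\operatorname{Tr}[P_H\Pi']\le4\cdot2^{-0.008m}\le1/16.
$$

Any two projectors satisfy $\|P+Q\|_\infty\le1+\|PQ\|_\infty$. Hence $\operatorname{Tr}[P_H\sigma]\le3/4$.

The outcome thus avoids $H$ with probability at least $1/4$. Conditioned on doing so, its point probabilities are at most $2^{-0.99m}$. The same argument applies to $\sigma'$. Lemma 4.4 now gives the lower bound $2\cdot10^{-5}/16\ge\kappa$. ∎

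**Lemma 4.6 (A coherent superposition of cliques).** There is an absolute constant $C_0$ such that, for every even $m$ and every $N$, some unit vector $\Psi\in\mathrm{Sym}^N(A)$ has both of the following properties.

1. Measuring all systems in the computational basis always gives pairwise compatible strings.
2. $\operatorname{Tr}[\Pi\Psi^{A_1}]\ge1-C_0N/m$.

*Proof.* **Construction.** Let $\varphi_0$ be the fourfold convolution of the indicator of $[-1/4,1/4]$, normalized so that $\varphi_0(0)=1$. This cubic spline is $C^2$, even and nonincreasing on $[0,\infty)$. It is positive exactly on $(-1,1)$, and $\varphi_0(1/2)=1/4$. Its Fourier transform is nonnegative and integrable, so $\varphi_0$ is the characteristic function of a real random variable.

Put $T=\sqrt m/10$ and $\varphi(u)=\varphi_0(u/T)$. For a tuple of strings $\mathbf x=(x_1,\dots,x_N)$, write $u_{ij}=[x_i,x_j]$. Define

$$
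f(\mathbf x)=\prod_{i<j}\varphi(u_{ij}),\qquad
|\Psi\rangle\propto\sum_{\mathbf x}f(\mathbf x)|\mathbf x\rangle.
$$

The function $f$ is symmetric, and equals $1$ when all strings coincide. It vanishes if any pair is incompatible, which proves property 1. For $N=1$, property 2 is immediate, so assume $N\ge2$.

Let $\mathbb E_0$ denote expectation over uniform tuples. Let $\mathbb E_\Psi$ denote expectation under the law proportional to $f^2$.

**Step 1: the cost of one constraint.** We claim that

$$
\mathbb E_\Psi\big[\varphi(u_{12})^{-2}\big]\le32. \tag{5}
$$

Write $\mathbf u=(u_{ij})_{i<j}$ and $\Phi(\mathbf u)=\prod_{i<j}\varphi(u_{ij})^2$. As a product of characteristic functions, $\Phi(\mathbf u)=\mathbb E_{\mathbf t}e^{\mathrm i\mathbf t\cdot\mathbf u}$ for some random vector $\mathbf t$.

Under $\mathbb E_0$, separating even and odd coordinates gives $\mathbf u=\mathbf u'-\mathbf u''$, with $\mathbf u',\mathbf u''$ independent and identically distributed. For every real vector $\mathbf v$, it follows that

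$$
\mathbb E_0\Phi(\mathbf u-\mathbf v)
=\mathbb E_{\mathbf t}\Big[e^{-\mathrm i\mathbf t\cdot\mathbf v}\big|\mathbb E_0e^{\mathrm i\mathbf t\cdot\mathbf u'}\big|^2\Big]
\le\mathbb E_0\Phi(\mathbf u). \tag{6}
$$

Since $\varphi\ge1/4$ on $[-T/2,T/2]$,

$$
\mathbf 1_{\{|u_{12}|<T\}}\le16\big(\varphi(u_{12}-T/2)^2+\varphi(u_{12}+T/2)^2\big).
$$

Multiply this by all factors of $\Phi$ except $\varphi(u_{12})^2$, and take $\mathbb E_0$. By (6), the right side is at most $32\,\mathbb E_0\Phi(\mathbf u)$. Dividing by $\mathbb E_0\Phi(\mathbf u)$ proves (5).

**Step 2: flipping one qubit.** Let $\mathbf x^{(s)}$ be $\mathbf x$ with coordinate $s$ of $x_1$ negated. Let $X_s$ be the corresponding Pauli operator. Then

$$
\langle\Psi|X_s|\Psi\rangle=\mathbb E_\Psi\big[f(\mathbf x^{(s)})/f(\mathbf x)\big].
$$

Fix $\mathbf x$ with $f(\mathbf x)>0$, fix $j\ge2$, and put $u=u_{1j}$. Exactly $(m+u)/2$ of the $m$ flips change $u$ to $u-2$. The others change it to $u+2$. Because $\varphi$ is even and nonincreasing in $|u|$,

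$$
\varphi(u-2)^{(m+u)/2}\varphi(u+2)^{(m-u)/2}\ge\big(\varphi(u-2)\varphi(u+2)\big)^{m/2}.
$$

Set $\Delta(u)=\big(\varphi(u)^2-\varphi(u-2)\varphi(u+2)\big)_+$. The arithmetic–geometric mean inequality over $s$ gives

$$
\frac1m\sum_{s=1}^m\frac{f(\mathbf x^{(s)})}{f(\mathbf x)}
\ge\prod_{j=2}^N\frac{\sqrt{\varphi(u_{1j}-2)\varphi(u_{1j}+2)}}{\varphi(u_{1j})}
\ge1-\sum_{j=2}^N\frac{\Delta(u_{1j})}{\varphi(u_{1j})^2}. \tag{7}
$$

The last step holds because each factor is at least $1-\Delta(u_{1j})/\varphi(u_{1j})^2$, which lies in $[0,1]$.

Write $e_\pm=\varphi(u\pm2)-\varphi(u)$. Then

$$
\varphi(u)^2-\varphi(u-2)\varphi(u+2)=-\varphi(u)(e_++e_-)-e_+e_-.
$$

Taylor's theorem gives $\Delta(u)\le C_1/T^2$, where $C_1=4\|\varphi_0''\|_\infty+4\|\varphi_0'\|_\infty^2$.

**Step 3: conclusion.** Combine (5), (7) and symmetry. If $A_1$ is measured in the Hadamard basis, the expected fraction of minus outcomes is

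$$
\frac1m\sum_s\frac{1-\langle\Psi|X_s|\Psi\rangle}2\le\frac{16C_1N}{T^2}=\frac{1600C_1N}m.
$$

Markov's inequality proves property 2 with $C_0=1600C_1/\beta$. ∎

*Proof of Theorem 2.3.* (1) Measure disjoint pairs of copies in the computational basis. If $\sigma\notin K_{\rm spr}$, a pair is incompatible with probability at most $2\vartheta=\kappa/5$. If $\sigma\notin K_{\rm inc}$, the probability is at least $\kappa$, by Lemma 4.5. In particular, the two sets cover the state space.

Output "spr" if the observed frequency of incompatible pairs exceeds $\kappa/2$, and "inc" otherwise. Hoeffding's inequality gives the claim.

(2) For a diagonal unitary $U$, let $\rho_U=U^{\otimes N}|\Psi\rangle\langle\Psi|U^{\dagger\otimes N}$. By Lemma 4.6, its conditional test state has mean weight at most $C_0N/m$ outside the range of $U\Pi U^\dagger$. For "inc" to be correct, that weight must be at least $1/2-\varepsilon\ge1/4$. This has probability at most $4C_0N/m$.

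Give $U$ independent uniform phases on its diagonal. Averaging over $U$ removes $|\mathbf x\rangle\langle\mathbf x'|$ unless the two tuples have the same multiset of strings. Thus $\mathbb E_U\rho_U$ is a mixture of sources, each a uniform superposition of the orderings of one multiset.

Every such multiset consists of strings from a clique $S$. All its conditional test states are supported on the range of $P_S$, so they have distance at least $\vartheta>\varepsilon$ from $K_{\rm spr}$. Lemma 4.2 gives the claim with $C=2C_0$.

(3) The algorithm in (1) works at precision zero. Take its error to be $\delta\varepsilon/2$, and apply the second case of Proposition 2.1(a) with $\eta\le\delta\varepsilon/2$. ∎

### 4.5 The de Finetti lower bound

*Proof of Theorem 2.4.* Let $m$ be the largest even integer at most $\frac12\log_2d$. Set

$$
g=\lfloor\kappa m/(8C_0)\rfloor,\qquad J=\lceil N/g\rceil.
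$$

For large $d$, we have $m\ge750$, $g\ge2$ and $g=\Theta(\log d)$. Since $J\le N\le\sqrt d$, we can embed $\mathbb C^J\otimes(\mathbb C^2)^{\otimes m}$ in $\mathbb C^d$. Call the first factor the *label*.

**Source and measurement.** Take $J$ copies of the $g$-system state from Lemma 4.6, and give each system in the $j$th copy the label $j$. Form the uniform superposition over all arrangements of the labels, placing each copy on the positions carrying its label. This vector is symmetric. Let $\rho$ be its marginal on $N$ of the $Jg$ systems.

The measurement $\Lambda$ reads the label. It then measures the $m$ qubits in either the computational or the Hadamard basis, according to a fair coin. It reports the label, the basis and the outcome. Outside the embedded subspace it reports a special outcome with no label.

**A test on two systems.** Say that a pair is *flagged* if either of the following occurs:

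- both systems are measured in the computational basis and give incompatible strings;
- at least one is measured in the Hadamard basis and gives more than $\beta m$ minus outcomes.

Every product state $\sigma\otimes\sigma'$ of two $m$-qubit registers is flagged with probability at least $\kappa/4$. If both factors have weight above $1/2$ on $\Pi$, this follows from Lemma 4.5. Otherwise the second event has probability at least $1/4$.

Two systems from the same copy of $\Psi$ are flagged with probability at most $C_0g/m\le\kappa/8$.

**A test on $k$ systems.** Let $\mathcal R$ be the event that two of the $k$ labels agree. On $\mathcal R$, select the lexicographically first such pair and set

$$
Z=\mathbf 1_{\{\text{the selected pair is flagged}\}}-\kappa/4.
$$

Outside $\mathcal R$, set $Z=0$. Then $|Z|\le1$.

Conditioning on the labels preserves full separability. Hence $\mathbb E_\xi Z\ge0$ for every fully separable $\xi$. On our source, $\mathbb E_\rho Z\le-(\kappa/8)\,\mathbb P_\rho[\mathcal R]$. Therefore

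$$
\big\|\Lambda^{\otimes k}(\rho^{A_1\cdots A_k}-\xi)\big\|_1\ge\frac\kappa8\,\mathbb P_\rho[\mathcal R].
$$

If the first $i$ labels are distinct, the next repeats one of them with probability $i(g-1)/(Jg-i)\ge i/(2J)$. Thus

$$
\mathbb P_\rho[\mathcal R]\ge1-e^{-k(k-1)/(4J)}\ge1-e^{-k^2/(8J)}.
$$

Since $J\le2\max\{1,N/g\}$, the last expression is at least $\frac1{32}\min\{1,k^2g/N\}$. As $g=\Theta(\log d)$, the theorem follows. ∎
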